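# Adaptive Bandits with Sparse Memory: The price of not enumerating the models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-armed bandit games with a pool of history-dependent models, in the framework of Maillard and Munos. Each model reads $k$ of the player's last $m$ actions. With $A$ actions, the pool thus contains $\binom mk$ models with $C=A^k$ classes each. Enumerating the pool gives a regret of order $\sqrt T$. We ask what can be achieved in time polynomial in $m$, $C$ and $T$.

When the opponent is constrained by one of the models, we give a nearly linear-time algorithm with regret $\tilde O((AC)^{1/3}T^{2/3}+mAC)$. We then assume that Learning With Errors in dimension $n$, with polynomial modulus, is $2^{n^\alpha}$-hard for some $\alpha>1/2$, and prove two lower bounds that already hold with two actions. (1) Against constrained opponents, no polynomial-time player has regret $\mathrm{poly}(m,C)\,T^{2/3-\delta}$ for any $\delta>0$, so the exponent $2/3$ is optimal. (2) Against arbitrary adaptive opponents, no polynomial-time player has regret $\mathrm{poly}(m,C)\,T^{1-\delta}$.

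## 1 Introduction

The effect of a treatment may depend on what was administered on a few earlier days, without anybody knowing which days. Each guess about these days is a small model of the patient, but the guesses are very numerous. Statistically this is harmless, since one observation tests all the models at once. Computationally, we would like to avoid going through them one by one.

Formally, at each time $t\le T$ a player picks an action $a_t$ in a set $\mathcal A$ of size $A\ge2$, while an opponent picks a reward function $r_t:\mathcal A\to[0,1]$. Only $r_t(a_t)$ is observed. Both sides may use the history $h_{<t}$ of past actions and observed rewards. Following Maillard and Munos [1], a *model* is a partition of histories into classes. The player competes with the best map from classes to actions, for the best model of a pool $\Theta$.

**Motivating example** Let $\mathcal A=\{0,1\}$. Suppose that on some rounds the better action, by a margin $\varepsilon$, is an unknown function of $a_{t-7}$ and $a_{t-30}$, and that on the other rounds a poor action is very costly. The player can discover the lags 7 and 30 by repeating a sequence of actions about $\varepsilon^{-2}$ times, altering it, and comparing the rewards. Each repetition may cost a constant, and balancing $\varepsilon^{-2}$ with $\varepsilon T$ gives $T^{2/3}$. A player who tracks all the models needs no such experiments. We show that in general a fast player cannot avoid them.

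**Tractability** Maillard and Munos obtain a regret of order $T^{2/3}C^{1/3}\log(|\Theta|)^{1/2}$ for models with $C$ classes, both when the opponent obeys a model and when it is arbitrary. They ask whether a tractable algorithm can improve on $T^{2/3}$ while keeping the logarithmic dependence on $|\Theta|$.

Their algorithms loop over $\Theta$ at each round. If such a loop is allowed, a standard implementation of Exp4 [2] gives $\sqrt T$ (Section 2.2). However, a logarithmic dependence matters most for pools that are too large to list. We therefore use a stricter notion: a player is *tractable* when its running time is polynomial in the horizon, the memory length and the size of *one* model.

**Hardness of regret minimization in the literature** For opponents with memory, the exponent $2/3$ is familiar from policy regret [3, 4]. There the benchmark is different and the obstacle is statistical. Computational lower bounds are known for bounded-memory games [5], sleeping experts [6], experts accessed through an optimization oracle [7], and reinforcement learning with rich observations [8]. These results show that learning is computationally expensive. For our constrained opponents learning is easy, and computation determines the exponent of $T$.

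Our pool also resists the usual reductions from supervised learning, for two reasons. First, the classes depend only on the player's own actions. The player can thus query the opponent anywhere, and functions of few variables are easy to learn from queries [9]. In particular, queries cannot be made useless as in [10]. Second, there is no stream of contexts in which to place hard examples. A constrained opponent is described by $k$ lags and $AC$ reward distributions, and this description is much shorter than the game.

**Our contribution** We consider the finite-memory models of [1] when only $k$ unknown lags matter. Under the Learning With Errors (LWE) assumption of Section 2.3, we determine the optimal exponent of $T$ in both scenarios of [1]. Corollary 1 gives the precise range of parameters.

| Opponent | Unrestricted player | Tractable player |
|---|---|---|
| Constrained by a model | $1/2$ | $\mathbf{2/3}$ |
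| Arbitrary adaptive | $1/2$ | $\mathbf{1}$ |

The first column is standard, and the second is our result. Thus the rate of [1] for constrained opponents can be reached without enumeration, and its exponent is then optimal. For arbitrary opponents, no exponent below one survives.

The main idea is to make *the player* generate the hard examples. Through large reward gaps, the opponent dictates a sequence of actions that spells out the homomorphic evaluation of an encrypted pseudorandom function. A small bonus is paid for guessing the result, which the opponent decrypts by reading a few hidden lags. To see the same question twice, the player has to disobey, and must pay for it.

The way we make decryption local adapts Gentry's squashing technique [11]. It is related to the precomputation trick of Kearns and Valiant [12] and to encoded-input pseudorandom functions [13].

## 2 Definitions and preliminary results

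### 2.1 Model of opponents with sparse memory

Let $m\ge2$ and $1\le k\le m$. For a set $S\subseteq\{1,\dots,m\}$ of $k$ *lags*, define
$$\Phi_S(h_{<t})=(a_{t-i})_{i\in S},$$
where $a_t$ is a default action $0$ for $t\le0$. The pool $\Theta$ consists of all such sets $S$. Each model has $C=A^k$ classes, and $\log|\Theta|\le k\log m$.

**Definition 1** *An opponent is constrained if, for some $S\in\Theta$, the law of $r_t(a)$ given the past depends only on $\Phi_S(h_{<t})$ and $a$. We write $\mu(\Phi_S(h_{<t}),a)$ for its mean.*

We use the two regrets of [1], for constrained and for arbitrary opponents respectively:
$$R_T^\Theta=\mathbb E\sum_{t=1}^T\Big[\max_a\mu(\Phi_S(h_{<t}),a)-\mu(\Phi_S(h_{<t}),a_t)\Big],$$
$$\tilde R_T^\Theta=\max_{S\in\Theta}\ \max_{\rho:\mathcal A^S\to\mathcal A}\ \mathbb E\sum_{t=1}^T\Big[r_t\big(\rho(\Phi_S(h_{<t}))\big)-r_t(a_t)\Big].$$
They coincide when the opponent is constrained.

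The player knows $A,m,k,T$. It is *tractable* if its total running time is polynomial in $m,C,T$. In the lower bounds we allow any randomized Boolean circuit that plays the $T$ rounds, and we measure its *size*, which is at least $T$. A program can be converted into such a circuit with polynomial overhead.

### 2.2 Upper bounds by enumeration

Exp4, run with one expert per pair $(S,\rho)$, satisfies against any opponent (see [2] and [14, Theorem 4.2])
$$\tilde R_T^\Theta\le\sqrt{2TA\,(C\ln A+\ln|\Theta|)}.\tag{1}$$
The weights factorize in the usual way. The total weight of a model $S$ is $\prod_c\sum_a e^{-\eta L_{S,c,a}}$, where $L_{S,c,a}$ is the estimated loss of action $a$ in class $c$ and $\eta$ is the learning rate. Only one factor per model changes at each round, so a round costs $O(A|\Theta|)$ arithmetic operations.

The exponent $1/2$ is optimal, because ordinary stochastic bandits are constrained opponents [2].

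### 2.3 The hardness assumption

We use the LWE problem of Regev [15].

**Assumption LWE($\alpha$)** *Let the modulus $q\ge n$ and the number of rows of $M$ be polynomially bounded in $n$. Let the matrix $M$, the vector $s\in\mathbb Z_q^n$ and the vector $u$ be uniform modulo $q$. Let $e$ have independent discrete Gaussian entries of parameter $2\sqrt n$. For all large $n$, no circuit of size $2^{n^\alpha}$ distinguishes $(M,Ms+e)$ from $(M,u)$ with advantage above $2^{-n^\alpha}$.*

The best attacks we know of take time $2^{\Omega(n)}$, so the assumption is plausible for every $\alpha<1$. We need it for one $\alpha>1/2$, and only through two published results.

**Fact 1 (pseudorandom functions [16, 17])** *Under LWE($\alpha$), there are functions $F_K:\{0,1\}^n\to\{0,1\}$, computable in time $\mathrm{poly}(n)$ from the input and a key $K$ of length $\mathrm{poly}(n)$, with the following property. For uniform $K$, oracle circuits of size $2^{n^\alpha}$ distinguish $F_K$ from a uniformly random function with advantage $o(1)$.*

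Here the underlying one-way function is used with a security parameter that is a large enough polynomial in $n$.

**Fact 2 (leveled homomorphic encryption with polynomial modulus [18, 19])** *Assume LWE($\alpha$) and let $L=\mathrm{poly}(n)$. For some $q=\mathrm{poly}(n)$, there is a randomized encryption of strings $K$ of at most $L$ bits. It produces a secret $s\in\mathbb Z_q^{n+1}$ and a public string $\pi$ of length $\mathrm{poly}(n)$ such that:*

1. *From $\pi$ and any one-output circuit $\Gamma$ of size at most $L$, a deterministic polynomial-time algorithm computes $c\in\mathbb Z_q^{n+1}$ such that $\langle c,s\rangle/q$ is within $1/8$ of $\Gamma(K)/2$ modulo $1$.*
2. *Circuits of size $2^{n^\alpha/2}$ distinguish the public strings of any two plaintexts of equal length with advantage $o(1)$.*

This is the scheme of [18], bootstrapped through branching programs as in [19] along a chain of independent keys. The string $\pi$ includes the evaluation keys. We use truncated noise and deterministic bit decomposition, so that property 1 always holds. No circular security is needed.

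## 3 Playing against a pool without enumerating it

### 3.1 Upper bound for tractable players

A sequence of actions with period $P$ folds the lags modulo $P$. A few small primes then suffice to locate the lags, as in sparse Fourier algorithms [20].

For a word $z:\mathbb Z_P\to\mathcal A$, the *experiment* $(P,z)$ lasts $m+NP$ rounds. Its $j$-th action is $z(-j\bmod P)$. It returns the average reward over the $N$ rounds $j>m$ that are multiples of $P$. On these rounds, the action at lag $i$ is $z(i\bmod P)$ for all $0\le i\le m$.

> **Parameters:** $\eta$, $D$, $G$, $N$.
>
> (1) For each of the first $D$ primes $P$, draw $G$ uniform words $z$. For each $z$ and each $j\in\mathbb Z_P$, run the $A$ experiments obtained by giving $z(j)$ every possible value. *Mark* $(P,j)$ if two of these results differ by more than $\eta/2$.
>
> (2) Let $J$ be the set of $i\in\{1,\dots,m\}$ such that $(P,i\bmod P)$ is marked for more than $D/2$ primes. If $|J|>k$, play arbitrarily until the end.
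>
> (3) Among the $D$ primes, take one modulo which the elements of $J\cup\{0\}$ are distinct. For each pattern of actions on $J\cup\{0\}$, run one experiment that displays it.
>
> (4) Play greedily with respect to the resulting table.

Figure 1: The folding algorithm.

**Theorem 1** *With the parameters of Appendix A.1, the folding algorithm uses $\tilde O(T+m+AC)$ operations, and against any constrained opponent*
$$R_T^\Theta=\tilde O\big((AC)^{1/3}T^{2/3}+mAC\big).$$
*Here $\tilde O$ hides a fixed power of $\log(mACT)$.*

### 3.2 Lower bounds for tractable players

**Theorem 2** *Assume LWE($\alpha$) with $1/2<\alpha<1$, and fix $1<\gamma<2\alpha$. Let $A=2$, let $k$ be large enough, and let $m\ge C=2^k$ and $T\ge128\,C$. For every player of size at most $2^{k^\gamma}$, there is a constrained opponent such that*
$$R_T^\Theta\ \ge\ \frac1{500}\Big(\frac TC\Big)^{2/3}.$$

**Theorem 3** *Under the same assumptions, for every player of size at most $2^{k^\gamma}$, there is an adaptive opponent such that*
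$$\tilde R_T^\Theta\ \ge\ \frac{T}{10\,C}.$$

Take $m=C$, and let $T$ be a large fixed power of $C$. Since $\gamma>1$, both theorems apply to every tractable player, and they give the lower bounds stated in the abstract. In this regime the pool has $2^{\Theta(k^2)}$ models. If LWE($\alpha$) holds for every $\alpha<1$, then improving either exponent requires size $2^{k^{2-o(1)}}$, whereas enumeration costs $2^{O(k^2)}$.

For slightly smaller $k$, all the bounds match up to factors $T^{o(1)}$.

**Corollary 1** *Assume LWE($\alpha$) with $1/2<\alpha<1$, and fix $\kappa\in(\frac1{2\alpha},1)$ and $c\ge3/2$. Let $A=2$, $k=\lceil(\log_2m)^\kappa\rceil$, $T=\lceil m^c\rceil$ and $m\to\infty$. Then the optimal worst-case regret is*

- *$T^{1/2+o(1)}$ for unrestricted players, in both scenarios;*
- *$T^{2/3+o(1)}$ for tractable players against constrained opponents;*
- *$T^{1-o(1)}$ for tractable players against arbitrary opponents.*

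*Proof:* Both $C$ and $\log|\Theta|$ are $T^{o(1)}$, and $m\le T^{2/3}$. For $\gamma\in(1/\kappa,2\alpha)$, the size $2^{k^\gamma}$ eventually exceeds every polynomial in $m$. Apply Section 2.2 and Theorems 1–3. □

### 3.3 The hard opponents

The first ingredient is a pseudorandom function whose value can be read from very few bits of a public computation. Write $d=\lceil\sqrt n\log_2n\rceil$.

**Lemma 1** *Assume LWE($\alpha$) with $\alpha>1/2$, and fix $\alpha'<\alpha$. For all large $n$ there is a random triple $(E,I,g)$, where*

- *$E$ is a circuit with $n$ inputs and $2^{O(d)}$ gates and outputs,*
- *$I$ is a set of $O(d)$ outputs of $E$,*
- *$g$ is a function from $\{0,1\}^I$ to $\{0,1\}$,*

*with the following property. Let $f(x)=g(E(x)_I)$, and let $f^\circ$ be an independent, uniformly random Boolean function on $\{0,1\}^n$. Then every randomized oracle circuit $\mathcal T$ of size $2^{n^{\alpha'}}$ with values in $[0,1]$ satisfies*
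$$\big|\mathbb E\,\mathcal T^{f}(E)-\mathbb E\,\mathcal T^{f^\circ}(E)\big|\le1/100.$$

The second ingredient (Appendix A.3) is a rule that reads $O(d)$ lags and prescribes the next action, so that an obedient player evaluates $E$ over and over. The rule recovers by itself from any disobedience. After each evaluation, the player is asked to guess $f(x)$.

For Theorem 2, the input $x$ is a counter and a correct guess is better by $2\varepsilon$. A player who disobeys much fewer than $\varepsilon^{-2}$ times never sees the same $x$ often enough to learn $f(x)$. For Theorem 3, the player chooses $x$, and the opponent penalizes any choice that was made before.

## Future works

Our bounds identify the exponent of $T$, but not the dependence on $C$. We do not know whether the factor $C^{1/3}$ of Theorem 1 is necessary for tractable players. The opponent of Theorem 3 is adaptive, and the case of an arbitrary reward sequence fixed in advance is not settled here. It would also be interesting to obtain Theorem 2 without homomorphic encryption.

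## A Technical proofs

### A.1 Proof of Theorem 1

We may assume $T\ge AC$, since otherwise any player satisfies the regret bound. Set
$$\eta=(AC/T)^{1/3},\qquad D=2(k+1)^2\lceil\log_2m\rceil,\qquad G=\lceil C\ln(kDT)\rceil.$$
Let $\bar P=O(D\log D)$ be the $D$-th prime. The number of experiments is at most $X=DG\bar PA+AC$, which is $\tilde O(AC)$ because $k\le\log_2C$. Set $N=\lceil8\eta^{-2}\ln(2XT)\rceil$. In the analysis, we let the game continue beyond $T$ if the experiments are not finished.

View $\mu$ as a function of the actions at the lags $S^+=S\cup\{0\}$. Call $i\in S$ *significant* if two patterns that differ only at $i$ have means more than $\eta$ apart, and fix such a pair. Call a prime *good* if the elements of $S^+$ are distinct modulo it.

**Step 1.** Count the primes. A nonzero integer of absolute value at most $m$ has at most $\log_2m$ prime divisors. Hence fewer than $D/2$ primes fail to be good. Likewise, each $i\in\{1,\dots,m\}\setminus S$ is congruent to an element of $S^+$ for fewer than $D/2$ primes. The first count also shows that the prime of line (3) exists.

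**Step 2.** Define a good event. By Hoeffding's inequality, with probability at least $1-1/T$ every experiment is within $\eta/4$ of its mean.

Let $i$ be significant and let $P$ be good. A uniform word agrees with the fixed pair on $S^+\setminus\{i\}$ with probability $1/C$. So, with probability at least $1-1/T$, for all such $i$ and $P$ one of the $G$ words agrees. We assume both events from now on.

**Step 3.** Identify the lags. The residue of a significant lag is marked for every good prime. A residue that contains no element of $S^+$ is never marked, because the $A$ experiments have the same mean. By Step 1, $J$ is contained in $S$ and contains all the significant lags.

**Step 4.** Conclude. Changing the actions at the lags $S\setminus J$ one at a time changes $\mu$ by at most $k\eta$ in total. Each table entry is thus within $(k+\frac14)\eta$ of the mean of every pattern that extends it. A greedy round therefore costs at most $(2k+1)\eta$, and
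$$R_T^\Theta\le X(m+N\bar P)+(2k+1)\eta T+2.$$
This is the announced bound. Computing $J$ takes $O(mD)$ operations, the table has at most $AC$ entries, and each round takes $\tilde O(1)$ operations. □

### A.2 Proof of Lemma 1

**Step 1.** Construct the triple. Draw a key $K$ as in Fact 1, and encrypt it as in Fact 2 to obtain $(s,\pi)$. Let $c(x)$ be the vector computed from $\pi$ and the circuit $K\mapsto F_K(x)$.

Split the $n+1$ coordinates into at most $b=\lceil\sqrt{n+1}\rceil$ blocks of size at most $b$. Write $c_j(x)$ and $s_j$ for the restrictions to block $j$. Let $Q$ be the power of two in $[16b,32b)$. For each block $j$ and *each possible value* $u$ of $s_j$, the circuit $E$ outputs the binary digits of
$$y_{j,u}(x)=\big\lfloor Q\cdot\operatorname{frac}\big(\langle c_j(x),u\rangle/q\big)\big\rfloor .$$
There are at most $bq^b=2^{O(d)}$ such numbers. The circuit $E$ is built from $\pi$ alone, in time $2^{O(d)}$.

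Let $I$ consist of the digits of the numbers $y_{j,s_j}$, so that $|I|\le b\log_2Q=O(d)$. Modulo $1$, the sum $\sum_jy_{j,s_j}(x)/Q$ is within $b/Q\le1/16$ of $\langle c(x),s\rangle/q$. It is therefore within $3/16$ of $F_K(x)/2$. Let $g$ return $0$ if this sum is within $1/4$ of an integer, and $1$ otherwise. Then $f=F_K$ exactly.

**Step 2.** Prove indistinguishability. Let $E_0$ be built in the same way from an encryption of the all-zero string. Consider the four pairs
$$(E,F_K),\qquad(E_0,F_K),\qquad(E_0,f^\circ),\qquad(E,f^\circ).$$
The first two are indistinguishable by Fact 2: condition on $K$, and give $K$ to the distinguisher so that it can answer the oracle queries. The middle two are indistinguishable by Fact 1, because $E_0$ is independent of $K$. The last two are indistinguishable by Fact 2, with $f^\circ$ sampled on demand.

Each reduction has size $2^{O(n^{\alpha'}+d)}$. This is at most $2^{n^\alpha/2}$ for large $n$, since $\alpha>\max(\alpha',1/2)$. The total advantage is thus $o(1)$. □

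### A.3 Making the player run a program

**The machine.** It has a one-bit accumulator and $B$ one-bit cells. A *program* has $p=2^w$ steps and is repeated cyclically, where $B\ge2$ divides $p$. Step $\varphi\in\{0,\dots,p-1\}$ visits cell $\varphi\bmod B$ and performs
$$\text{acc}\leftarrow\psi_\varphi(\text{acc},\text{cell}),\qquad\text{then}\qquad\text{cell}\leftarrow\chi_\varphi(\text{acc},\text{cell}),$$
for given Boolean functions $\psi_\varphi$ and $\chi_\varphi$. A step may instead be *free*, in which case the player chooses the new accumulator.

A binary gate is evaluated in three sweeps through the cells: load, combine and store, with all other steps idle. A circuit with $2^{O(d)}$ gates can thus be evaluated with $B,p=2^{O(d)}$, whatever the initial contents of the accumulator and the work cells.

Cells $0,\dots,n-1$ hold an *input* $x$. We use two programs.

- COUNT begins by replacing $x$ with $x+1\bmod2^n$.
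- CHOOSE begins with $n$ free steps, which store the chosen bits in $x$.

Both then write $E(x)$ in output cells, none of which is cell $B-1$. Both end with a sweep that leaves the cells unchanged and whose last step, $p-1$, is free. There are no other free steps.

**Frames.** One step is written as a *frame* of $\ell=2w+7$ actions:
$$1\,1\,0\quad\varphi_1\,0\ \cdots\ \varphi_w\,0\quad y\,0\quad z\,0.$$
Here $\varphi_1,\dots,\varphi_w$ are the digits of the step number, $y$ is the new accumulator and $z$ is the new cell value. One pass through the program lasts $\Lambda=p\ell=2^{O(d)}$ rounds.

For any time $\tau$, let $\varphi(\tau)$ be the number with digits $a_\tau,a_{\tau+2},\dots,a_{\tau+2w-2}$. Let $y(\tau)=a_{\tau+2w}$ and $z(\tau)=a_{\tau+2w+2}$.

**The rule.** At round $t$, let $j_t$ be the number of actions played since the end of the latest occurrence of $110$. Put $j_t=\infty$ if there is no occurrence, or if this number is at least $2w+4$. When $j_t$ is finite, let $\tau=t-j_t$. The *prescribed action* is defined for every history as follows.

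| Case | Prescribed action |
|---|---|
| $j_t=\infty$ | $0$ if the last two actions are $11$, and $1$ otherwise |
| $j_t$ odd | $0$ |
| $j_t=2(i-1)$, $1\le i\le w$ | digit $i$ of $\varphi(\tau-\ell)+1\bmod p$ |
| $j_t=2w$ | $\psi_{\varphi(\tau)}\big(y(\tau-\ell),z(\tau-B\ell)\big)$, or none if step $\varphi(\tau)$ is free |
| $j_t=2w+2$ | $\chi_{\varphi(\tau)}\big(y(\tau),z(\tau-B\ell)\big)$ |

The rule reads only the lags $1,\dots,2\ell$, $B\ell-2$ and $B\ell$.

A round with no prescribed action is *free*. A free round with $\varphi(\tau)=p-1$ is a *challenge*. The *answer* to a challenge is $g$ applied to the actions at the lags $(B-1-i)\ell-2$, where $i$ ranges over the cells assigned to the outputs in $I$. Let $S^*$ be the set of all the lags read by the rule or by the answer. Then
$$|S^*|=O(d),\qquad\max S^*\le\Lambda.\tag{2}$$

A *violation* is a round in which an action is prescribed and the player plays the other one. Let $V$ be the number of violations. A *run* is a maximal interval of rounds without a violation. A challenge is *clean* if at least $2\Lambda$ rounds precede it in its run.

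**Lemma 2** *The following holds for every sequence of $T<2^n$ actions.*

1. *In a run that starts at $t_0$ and has at least $\ell$ rounds, the first $\tau\ge t_0$ with $j_\tau=0$ satisfies $\tau<t_0+\ell$. The rest of the run consists of frames with consecutive step numbers. From the second of these frames on, they execute the program from some initial state.*
2. *The answer to a clean challenge is $f(x)$, where $x$ is the input written during the last sweep.*
3. *Each run contains at most three challenges that are not clean. The game contains at least $T/\Lambda-4V-3$ clean challenges.*
4. *For* COUNT, *the clean challenges of one run have distinct inputs.*

*Proof:* Unless it returns to $0$, a positive $j_t$ increases until it becomes infinite, which takes at most $2w+3$ rounds. The rule then completes $110$ within three rounds. This gives $\tau<t_0+\ell$, and at most one challenge of the run precedes $\tau$.

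From $\tau$ on, each action at an even position is preceded and followed by $0$. So no $11$ appears before $j_t$ becomes infinite. The rule then writes $110$, so $j_{\tau+\ell}=0$, and the argument repeats. Each frame after the first increments the step number. It reads the accumulator from the previous frame, and its cell from $B$ frames earlier. Values read from the first frame, or from earlier rounds, serve as the initial state. This proves claim 1.

Since $2\Lambda\ge\Lambda+2\ell$, a clean challenge ends a complete and correctly executed pass. During its last sweep, cell $i<B-1$ was written at lag $(B-1-i)\ell-2$. This proves claim 2. Claim 4 follows because each pass increments $x$ and $T<2^n$.

After $\tau$, challenges occur exactly every $\Lambda$ rounds. So the first $2\Lambda$ rounds of a run contain at most three challenges, and a run of length $L$ contains at least $L/\Lambda-3$ clean ones. There are at most $V+1$ runs, of total length $T-V$. This proves claim 3. □

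**Choice of parameters.** Fix $\beta\in(\gamma/\alpha,2)$ and $\alpha'\in(\gamma/\beta,\alpha)$, and let $n=\lceil k^\beta\rceil$. Then $d=o(k)$. By (2), for large $k$ we have $\Lambda\le C\le m$, and $S^*$ is contained in a set $S\in\Theta$.

Moreover, $\log_2T\le k^\gamma=o(n)$. Given $E$, simulating the player and the rule takes size $2^{O(k^\gamma)}\le2^{n^{\alpha'}}$. Lemmas 1 and 2 therefore apply in the next two proofs.

### A.4 Proof of Theorem 2

Let $H$ be the largest power of $8$ that does not exceed $T/(2C)$. Set
$$v=H^{2/3},\qquad\varepsilon=\frac1{16\sqrt v}.$$
Then $H\ge64$, $4v\le H$ and $v\varepsilon^2=1/256$.

Draw $(E,I,g)$ as in Lemma 1 and use the program COUNT. When an action is prescribed, it pays $1$ and the other action pays $0$. At a challenge the rewards are Bernoulli, with mean $\frac12+\varepsilon$ for the answer and $\frac12-\varepsilon$ for the other action. This opponent is constrained by $\Phi_S$, and
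$$R_T^\Theta=\mathbb E[V+2\varepsilon W],$$
where $W$ is the number of challenges answered incorrectly. It suffices to bound this regret from below on average over $(E,I,g)$. The proof is in five steps.

**Step 1.** Reduce to a bounded statistic. For $i\le H$, let $e_i=0$ if the $i$-th clean challenge takes place, is preceded by fewer than $v$ violations, and is answered correctly. Let $e_i=1$ otherwise, and put $Z=\frac1H\sum_{i\le H}e_i$.

If $V\ge v$, then $V\ge vZ$. If $V<v$, Lemma 2 provides at least $2H-4(v-1)-3\ge H$ clean challenges, and so $2\varepsilon W\ge2\varepsilon HZ=vZ/8$. In both cases,
$$V+2\varepsilon W\ge vZ/8.\tag{3}$$
To study $Z$, we may stop the game at the $v$-th violation. The stopped game has at most $v$ runs.

**Step 2.** Remove the challenges that are not clean. Let Game 1 be the stopped game in which these challenges pay a fair coin. There are at most $3v$ of them. The Kullback–Leibler divergence of a Bernoulli law with mean $\frac12\pm\varepsilon$ from a fair coin is at most $4\varepsilon^2$.

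Condition on $(E,I,g)$. By the chain rule, the divergence between the two transcripts is at most $12v\varepsilon^2$. Pinsker's inequality gives
$$|\mathbb EZ-\mathbb E_1Z|\le\sqrt{6v\varepsilon^2}<1/6.$$

**Step 3.** Make the answers random. By Lemma 2, Game 1 and its statistic $Z$ can be simulated from $E$ and an oracle for $f$, without knowing $I$ or $g$. Let Game 2 be the same simulation with the oracle $f^\circ$. By Lemma 1,
$$|\mathbb E_1Z-\mathbb E_2Z|\le1/100.$$

**Step 4.** Bound what the player knows in Game 2. The player may choose adaptively which inputs to revisit, and we handle this with a potential.

Let $\sigma_x=(-1)^{f^\circ(x)}$. At a clean challenge with input $x$, the variable $Y=(-1)^{a_t}(2r_t(a_t)-1)$ equals $\sigma_x$ with probability $\frac12+\varepsilon$, whichever action is played. No other reward depends on $f^\circ$. Hence, given $E$, the player's random bits and the history, the signs $\sigma_x$ remain independent.

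Let $M_x$ be the posterior mean of $\sigma_x$. It starts at $0$, and changes only at clean challenges with input $x$, where it becomes
$$M_x'=\frac{M_x+2\varepsilon Y}{1+2\varepsilon M_xY}.$$
The increment has conditional mean zero, and its absolute value is at most $2\varepsilon/(1-2\varepsilon)\le4\varepsilon$.

Let $N_x$ be the number of clean challenges so far with input $x$. There is at most one per run, so $N_x\le v$. The potential
$$\Psi=\sum_x(v-N_x)M_x^2$$
is therefore nonnegative, and it starts at $0$. At a clean challenge with input $x$, its conditional expected increment is
$$-M_x^2+(v-N_x-1)\,\mathbb E_2\big[(M'_x-M_x)^2\mid\text{past}\big]\le-M_x^2+16v\varepsilon^2=-M_x^2+\tfrac1{16}.$$
Let $M_{(i)}$ be the posterior mean for the input of the $i$-th clean challenge, just before it is answered. Put $M_{(i)}=0$ if this challenge does not take place. Summing the increments gives
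$$\mathbb E_2\sum_{i\le H}M_{(i)}^2\le H/16.$$

**Step 5.** Conclude. When the posterior mean is $M$, any guess is wrong with probability at least $(1-|M|)/2\ge3/8-M^2/2$. Also, $e_i=1$ when the challenge does not take place. Hence $\mathbb E_2Z\ge3/8-1/32$, and Steps 2 and 3 give
$$\mathbb EZ\ge\frac{11}{32}-\frac16-\frac1{100}>\frac18.$$
By (3), and since $H>T/(16C)$, the average regret is at least
$$\frac v{64}\ge\frac1{64}\Big(\frac T{16C}\Big)^{2/3}\ge\frac1{500}\Big(\frac TC\Big)^{2/3}.\qquad\square$$

### A.5 Proof of Theorem 3

Draw $(E,I,g)$ and use the program CHOOSE. A *trial* begins at a free round with step number $0$ that is preceded in its run by at least $2\ell$ rounds. It is *completed* at the next challenge, unless a violation or the end of the game interrupts it first.

By Lemma 2, a completed trial executes a full pass on the input $x$ chosen by the player, and its answer is $f(x)$. Trials are disjoint, each completed trial lasts at least $\Lambda/2$ rounds, and every clean challenge completes a trial. The number $U$ of completed trials thus satisfies
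$$T/\Lambda-4V-3\le U\le2T/\Lambda.\tag{4}$$
At most $V+1$ trials are interrupted.

**Step 1.** Define the opponent. Prescribed actions pay $1$ and violations pay $0$. At free rounds outside trials, both actions pay $1/2$. Inside a trial, the rewards at free rounds are as follows.

- At each of the $n$ input rounds, let $\mathcal D$ be the set of inputs of earlier completed trials that agree with the bits chosen so far. If $\mathcal D$ is empty, both actions pay $1/2$. Otherwise the most frequent next bit in $\mathcal D$, with ties broken towards $0$, pays $\frac12-\frac1n$. The other bit pays $\frac12+\frac1n$.
- At the challenge, call $x$ *old* if it is the input of an earlier completed trial, and *new* otherwise. If $x$ is old, both actions pay $1/2$. If $x$ is new, $f(x)$ pays $1$ and the other action pays $0$.

**Step 2.** Choose the comparison strategies. For $b\in\{0,1\}$, let $\rho_b$ play the prescribed action when there is one, the answer at challenges, and $b$ at the other free rounds. Both strategies are functions of $\Phi_S$. We bound the average of the regrets with respect to $\rho_0$ and $\rho_1$. At input rounds, their average reward is $1/2$.

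**Step 3.** Account for each trial. Whenever the player earns $\frac12+\frac1n$, the set $\mathcal D$ loses at least half of its elements. This happens at most $\lambda=\lfloor\log_2T\rfloor+1\le n/8$ times per trial. So the input rounds of any trial contribute at least $-1/8$ to the regret.

If the input is old, $\mathcal D$ is never empty, and the input rounds contribute at least $(n-2\lambda)/n\ge3/4$. If it is new, the challenge contributes $1$ for a wrong guess and $0$ for a correct one. Define
$$\Delta=\sum_{\text{completed trials with new input}}\Big(\mathbb I_{\text{wrong guess}}-\frac12\Big).$$
Each violation contributes $1$. Using (4), the regret is therefore at least the expectation of
$$V-\frac{V+1}8+\frac{3U}8+\Delta\ \ge\ \frac{4V+U}5-\frac18+\Delta\ \ge\ \frac T{5\Lambda}-1+\Delta.$$

**Step 4.** Apply pseudorandomness. The game and $\Delta$ can be simulated from $E$ and an oracle for $f$. With the oracle $f^\circ$, the answer at a new input is a fair coin independent of the player's guess, so $\Delta$ has mean zero. Since $|\Delta|\le U/2\le T/\Lambda$, Lemma 1 gives $\mathbb E\Delta\ge-T/(50\Lambda)$ in the real game.

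Hence, for some triple $(E,I,g)$ and some $b$, the regret with respect to $\rho_b$ is at least
$$\frac T{5\Lambda}-\frac T{50\Lambda}-1\ \ge\ \frac T{10\Lambda}\ \ge\ \frac T{10\,C},$$
where we used $T/\Lambda\ge128$. □
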